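# The Capacity of Arbitrarily Varying Channels with Time-Invariant Deterministic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-alphabet channel whose state sequence is arbitrary and whose encoder receives a fixed function $z_i=f(y_i)$ of each output. Codes are deterministic, and the error probability is maximized over messages and state sequences. There are no cost constraints, and the states are chosen without observing the feedback. We characterize the capacity for every such channel and every $f$. Outside an explicit case in which it is zero, the capacity is
$$\min_U\max_P\min\{J(P,U),\Gamma(P,U)\}.$$
Here $U$ is the law of the feedback given the input, $J$ is a mutual information minimized over channels that the encoder cannot tell apart, and $\Gamma$ is given by the Shannon capacity within a type of one finite graph. A graph term is unavoidable, since the problem contains Shannon's zero-error problem. The formula is single-letter when the graph is perfect, in particular for all channels with at most four inputs. For injective $f$ it gives the theorem of Ahlswede and Cai. Their decomposition into two separate capacities fails for quantized feedback, by a factor that can approach two.

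**Index Terms:** Arbitrarily varying channel, quantized feedback, maximal error, graph capacity, list decoding, calibration.

## I. Introduction

Feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged, but it can increase the zero-error capacity [1]. Both statements compare an encoder that sees nothing with one that sees everything. Permuter, Weissman and Goldsmith [2] joined these extremes by letting the encoder see $z_i=f(y_i)$ for a fixed function $f$. They studied finite-state channels with a known transition law and required a small error for every message and initial state. They found the capacity when the state chain is indecomposable and unaffected by the input.

We keep their feedback model and drop the transition law, so that the error must be small for every message and every state *sequence*. This is the arbitrarily varying channel (AVC) of [3] under the maximal error criterion. One may think of the states as chosen in advance by a jammer who knows the code and the message.

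For perfect feedback, Ahlswede and Cai [4] showed that the capacity, when positive, is the smaller of two numbers. The first is the capacity against a jammer who lets the feedback be random and thereby loses track of the input. The second is the capacity against a jammer who keeps the feedback predictable. It is natural to expect the same minimum for every $f$, but the following channel shows otherwise.

*Example.* The inputs form two sets $\mathcal X_1,\mathcal X_2$ of $k\ge2$ letters each. The output consists of the input or an erasure, together with one bit, and only the bit is fed back. For $x'\in\mathcal X_2$ and $c\in\{0,1\}$, the state $(x',c)$ erases only the input $x'$ and sets the bit to $c$. One further state $*$ erases all of $\mathcal X_1$ and tosses a fair coin for the bit.

The encoder gets about $\log k$ bits against the first jammer by using $\mathcal X_2$, and against the second by using $\mathcal X_1$. However, both jammers can show it fair coin tosses, so it cannot learn which one it faces. The capacity is only about $\frac12\log k$ (Section VII).

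Without feedback, Kiefer and Wolfowitz [5] found when the capacity is positive, and Ahlswede and Wolfowitz [6] solved the case of binary outputs. Ahlswede [7] showed that the general problem contains the Shannon capacity of graphs. Csiszár and Körner [8] gave a lower bound that is tight for a large class of channels; see also the survey [9]. The study of perfect feedback began with Ahlswede [10]. Related zero-error problems have been solved for finite-state channels with known state and perfect feedback [11], and for adversarial errors with a bounded number of feedback bits chosen by the receiver [12].

In this paper we give one formula for all AVCs and all functions $f$. Several tools in the proof come from earlier work:

- describing the decoder's remaining uncertainty in later blocks [10], here by a graph coloring [13];
- using random feedback as a secret key [4], with the large-deviation method of [14];
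- shortening a list by a keyed tag [15] or by pairwise comparisons [8];
- deterministic calibrated forecasting [16].

The difficulty is that a single code must serve both jammers, while the encoder knows neither the jammer's regime nor the decoder's list.

Section II defines the model, and Section III states the results. Section IV collects the lemmas used for achievability, which is proved in Section V. Section VI proves the converse, Section VII evaluates special cases, and Section VIII concludes.

## II. Channel Models and Preliminaries

All alphabets are finite, logarithms are binary, $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the $\ell_1$ norm. For an input distribution $P$ and a DMC $V$, we write $P\circ V$ for the joint law, $I(P,V)$ for the mutual information and $H(V|P)$ for the conditional entropy. The type class of $P$ is $\mathsf T(P)$.

The channel is $W(y|x,s)$, and the feedback function is $f:\mathcal Y\to\mathcal Z$. A code consists of maps $x_i(m,z^{i-1})$ and a decoder $\hat m(y^N)$. For a message $m$ and a state sequence $s^N$,
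$$\Pr(y^N\mid m,s^N)=\prod_{i=1}^N W\big(y_i\mid x_i(m,z^{i-1}),s_i\big),\qquad z_i=f(y_i).$$
The error of the code is the maximum of $\Pr\{\hat m\ne m\}$ over $m$ and $s^N$. The capacity $C_f$ is the supremum of the rates at which this error can be made to vanish as $N\to\infty$.

**Definition 1.** A state $s$ *forces* $z$ at input $x$ if $f(Y)=z$ almost surely under $W(\cdot|x,s)$. Let $\mathcal K_{x,z}$ be the convex hull of the laws $W(\cdot|x,s)$ of all such states, and let $\mathcal K_x$ be the convex hull of $\bigcup_z\mathcal K_{x,z}$. These sets may be empty. Put $\mathcal A=\{(x,z):\mathcal K_{x,z}\neq\emptyset\}$. The pair $(W,f)$ is *separable* if $\mathcal K_x\cap\mathcal K_{x'}=\emptyset$ for some $x,x'$, not necessarily distinct.

The two jammers, which we call *blind* and *informed*, correspond to two compact convex sets of DMCs:
$$\mathcal V_{\rm b}=\Big\{W_q=\sum_s q(s)W(\cdot|\cdot,s)\Big\},\qquad \mathcal V_{\rm i}=\{V:\ V(\cdot|x)\in\mathcal K_x\text{ for all }x\}.$$
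Here $q$ ranges over distributions on the states. The random-code capacity [3] is $C_r=\max_P\min_{V\in\mathcal V_{\rm b}}I(P,V)$. For a DMC $V$, let $V^f(z|x)$ be the induced channel from the input to the feedback.

**Definition 2.** The graph $G$ has vertex set $\mathcal X\times\mathcal Z$. Distinct vertices $a,a'$ are adjacent if $\mathcal K_a\cap\mathcal K_{a'}\ne\emptyset$, and *separated* otherwise. For two words over $\mathcal X\times\mathcal Z$, let $\Delta$ be the number of positions at which their letters are separated. A set of words is *independent* if $\Delta\ge1$ for any two distinct members.

Vertices with different $z$ are always separated. The *capacity of $G$ within the type $\pi$* [8] is
$$C(G,\pi)=\lim_{\delta\downarrow0}\ \sup\ \frac1n\log|\mathcal I|,$$
where the supremum is over all $n$ and all independent sets $\mathcal I$ of words of length $n$ with a common type within $\delta$ of $\pi$. This function is upper semicontinuous by definition, and concave because independent sets can be concatenated. Its domain is a simplex, so it is continuous [17, Thm. 10.2].

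## III. Main Results

For a stochastic matrix $U(z|x)$, define
$$J(P,U)=\min\{I(P,V):\ V\in\mathcal V_{\rm b}\cup\mathcal V_{\rm i},\ V^f=U\},$$
with $\min\emptyset=+\infty$. If $U(z|x)=0$ for all $(x,z)\notin\mathcal A$, we say that $U$ is *supported on* $\mathcal A$ and define
$$\Gamma(P,U)=C(G,P\circ U)-H(U|P).$$
Otherwise $\Gamma(P,U)=+\infty$.

For fixed $U$, each of these functions is either identically $+\infty$ or continuous and concave in $P$. For fixed $P$, both are lower semicontinuous in $U$. The extrema below are therefore attained.

**Theorem 1.** *If $(W,f)$ is not separable, then $C_f=0$. If it is separable, then*
$$C_f=C^*\triangleq\min_U\max_P\min\{J(P,U),\ \Gamma(P,U)\}.\tag{1}$$

Section VII derives the following consequences.

- **Unpredictable feedback:** If some input has no forcing state, then $C_f=C_r$.
- **The two extremes:** Injective $f$ gives the formula of [4]. Constant $f$ gives $\max_P\min\{\min_{V\in\mathcal V_{\rm i}}I(P,V),\,C(G,P)\}$.
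- **Single-letter capacity:** Formula (1) is single-letter if $G$ is perfect, in particular if $|\mathcal X|\le4$. The term $\Gamma$ can be dropped if $|\mathcal X|=2$ or if each cell of $f$ has at most two outputs.
- **No decomposition:** The capacity can be close to half of the minimum suggested by [4].

## IV. Forecasts, Colorings and Random Feedback

**Lemma 2.** *If $\xi$ is a finite sum of independent random variables with values in $[0,\lambda]$, then*
$$\Pr\{\xi>2\mathbf E\xi+\lambda n^2\}\le e^{-n^2}.$$

*Proof.* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbf Ee^{\xi/\lambda}\le e^{2\mathbf E\xi/\lambda}$. Apply Markov's inequality. ∎

We will apply this lemma to $2^{O(n)}$ sums at once, using the union bound.

**Lemma 3** (Choice of the input distribution). *Let $R_1<C^*$. There are $\eta>0$ and a continuous map $U\mapsto P_U$, with all $P_U(x)>0$, such that the following hold whenever $\|\pi-P_U\circ U\|\le\eta$.*

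*(a) If $\pi(\mathcal A^c)\le\eta$, then $H(\pi)-C(G,\pi)<H(P_U)-R_1$.*

*(b) If $(X,f(Y))\sim\pi$ and the law of $(X,Y)$ is within $\eta$ of $P_U\circ V$ for some $V\in\mathcal V_{\rm b}\cup\mathcal V_{\rm i}$, then $H(X|Y)<H(P_U)-R_1$.*

*Proof.* For each $U_0$ there is a positive $P$ with $\min\{J,\Gamma\}(P,U_0)>R_1$. By lower semicontinuity, the same $P$ works in a neighborhood of $U_0$. Average finitely many such distributions with a partition of unity to obtain $P_U$. Concavity gives $\min\{J,\Gamma\}(P_U,U)>R_1$ for all $U$.

Suppose that no $\eta$ works, and take a convergent sequence of counterexamples with $\eta\to0$. In the limit $\pi=P_U\circ U$. In case (a), the limit $U$ is supported on $\mathcal A$, because $P_U>0$. Hence
$$H(\pi)-C(G,\pi)=H(P_U)-\Gamma(P_U,U)<H(P_U)-R_1.$$
In case (b), the limit satisfies $V^f=U$, so
$$H(X|Y)=H(P_U)-I(P_U,V)<H(P_U)-R_1.$$
Either inequality contradicts continuity. ∎

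The encoder does not know $U$ in advance. The next lemma, a form of the forecast hedging of Foster and Hart [16], lets it act as if it did. It is proved in Appendix A.

**Lemma 4** (Calibration). *For every $\delta>0$ there are an integer $K$ and a deterministic rule with the following properties. Given any stochastic matrices $\hat U_1,\dots,\hat U_K$, the rule chooses each forecast $U_t$ from $\hat U_1,\dots,\hat U_{t-1}$. At the end it partitions $[K]$ into groups $F_0,F_1,\dots$ such that $|F_0|\le\delta K$ and*
$$\|U_t-\bar U_j\|_2\le\delta\qquad(j\ge1,\ t\in F_j),$$
*where $\bar U_j$ is the mean of the matrices $\hat U_t$, $t\in F_j$.*

The following lemma is proved in Appendix B.

**Lemma 5** (Coloring with a margin). *For every $\epsilon>0$ there is $\kappa>0$ such that, for all large $n$, every type class $\mathsf T(\pi)\subset(\mathcal X\times\mathcal Z)^n$ has a coloring with at most $2^{n(H(\pi)-C(G,\pi)+\epsilon)}$ colors in which distinct words of the same color have $\Delta\ge\kappa n$.*

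We now make the two jamming regimes precise. Fix a code, a message and a state sequence, and let $\mu(z^i)$ be the probability of the feedback history $z^i$. Position $i$ is *forced* if $s_i$ forces some symbol at $x_i$. There is $c_0>0$, depending only on $(W,f)$, such that every unforced position multiplies $\mu$ by at most $2^{-c_0}$. Hence, for $\gamma>0$,
$$\mu(z^i)>2^{-\gamma n}\ \Longrightarrow\ \text{at most }\gamma n/c_0\text{ of the first }i\text{ positions are unforced.}\tag{2}$$

Divide time into blocks of length $n$. A block is *exposed* if $\mu>2^{-\gamma n}$ at its end, and *hidden* if $\mu\le2^{-\gamma n}$ at its start. Either all blocks are exposed, or there is exactly one block of neither kind, with exposed blocks before it and hidden blocks after it.

Consider a random code with a fixed number of blocks and $2^{O(n)}$ messages. In each block, the message $m$ and the feedback history $h$ of the earlier blocks select a word $w\in\mathcal L^n$ over a finite alphabet $\mathcal L$. The encoder sends $x_i=\psi_m(w_i)$ for a given map $\psi_m$. The code is drawn block by block, and we assume the following. For fixed $m$, given the part drawn for earlier blocks, the words for different $h$ are independent, and each is uniform on a type class with letter frequencies at least $p>0$.

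**Lemma 6** (Two regimes). *Let $\eta'>0$ and $0<\gamma<c_0\min\{p,\eta'/4\}$. With probability tending to one, the code has the following property. For every message and state sequence, outside an event of uniformly vanishing probability, the joint type of $(w,y)$ in each exposed or hidden block is within $\eta'$ of $Q\circ D$. Here $Q$ is the type of $w$, and:*

- *in an exposed block, $D(\cdot|\ell)\in\mathcal K_{\psi_m(\ell)}$ for all $\ell\in\mathcal L$;*
- *in a hidden block, $D(\cdot|\ell)=W_q(\cdot|\psi_m(\ell))$ for all $\ell\in\mathcal L$ and some $q$.*

*Proof.* Given the past, the outputs within a block are independent. By Chebyshev's inequality, outside an event of uniformly vanishing probability, the joint type is within $\eta'/2$ of $Q\circ\bar D$. Here $\bar D(\cdot|\ell)$ is the average of $W(\cdot|x_i,s_i)$ over the positions with $w_i=\ell$.

In an exposed block, (2) shows that every letter occurs at some forced position. Averaging over forced positions only gives a matrix $D$ of the required form, and changes $Q\circ\bar D$ by at most $2\gamma/c_0\le\eta'/2$.

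For a hidden block, it suffices that the joint type of $(w,s)$ be within $\eta'/2$ of the product of its marginals. Call a history bad if its word fails this condition. For a fixed message and state sequence, each history is bad with probability $o(1)$ over the code, uniformly, by Chebyshev's inequality for sampling without replacement. Condition on the earlier part of the code, which fixes $\mu$, and apply Lemma 2 with $\lambda=2^{-\gamma n}$ to
$$\sum_{h:\ \mu(h)\le2^{-\gamma n}}\mu(h)\,\mathbf 1\{h\text{ is bad}\}.$$
Except with probability $e^{-n^2}$, this sum is at most $o(1)+n^22^{-\gamma n}$. A union bound over messages, state sequences and blocks completes the proof. ∎

## V. Proof of Achievability

Assume that $(W,f)$ is separable and $C^*>0$. The scheme has three parts.

- *Encoding.* Each round carries a new part of the message and a residual that colors the previous round. The input composition follows a forecast of the feedback statistics.
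- *List decoding.* Read forward in time, the code is a random code, so the decoder can form a list in either regime.
- *Resolving the list.* If the feedback was random, a tag keyed by it identifies the message. If it was predictable, the colors separate the true message from every competitor.

### A. A code of positive rate

**Lemma 7.** $C_f>0$.

*Proof.* We first send one bit $m\in\{0,1\}$ in three blocks. Take $\mathcal L=\mathcal X^2$, $\psi_m(a_0,a_1)=a_m$, and $n$ divisible by $|\mathcal L|$. For each history, independently draw a uniform word of exactly uniform type. The decoder knows the history and hence the word.

Let $\mathcal D_m$ be the compact set of matrices $D$ having either form in Lemma 6. The sets $\mathcal D_0$ and $\mathcal D_1$ are disjoint, as the three possible cases show.

- A common matrix of exposed form for both messages has $D(\cdot|x,x')\in\mathcal K_x\cap\mathcal K_{x'}$ for all $x,x'$. This contradicts separability.
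- If it has exposed form for one message and hidden form for the other, then $W_q(\cdot|x')\in\mathcal K_x$ for all $x,x'$. This also contradicts separability.
- If it has hidden form for both, then some $W_q$ has identical rows. Taking $U=W_q^f$ in (1) gives $C^*\le0$.

In each block, the decoder votes for the message whose set $\{Q\circ D:D\in\mathcal D_m\}$ is nearest to the observed joint type. Take $\eta'$ smaller than half the distance between these two sets. By Lemma 6, with high probability at most one vote is wrong. Majority decision therefore gives a one-bit code with error at most $1/8$.

Use this code afresh for each bit of a binary code of positive rate and relative distance $1/3$. Given the message and states, the bit errors are independent. Since $1/8<1/6$, the overall error vanishes. ∎

### B. Paths, colors and plausibility

Fix $0<R<R_1<C^*$ and put $\epsilon=(R_1-R)/5$. Take $P_U$ and $\eta$ from Lemma 3, and $\kappa$ from Lemma 5. Choose $\delta>0$ so that $\delta R_1\le\epsilon$, and so that $\|U-U'\|_2\le\delta$ implies
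$$\|P_U-P_{U'}\|\le\eta/4,\qquad |H(P_U)-H(P_{U'})|\le\epsilon/2.$$
Take $K$ from Lemma 4. A *round* consists of $K$ blocks and has length $L=nK$. All estimates below are for large $n$, with the other parameters fixed.

The forecasting rule restarts in each round. The input in block $t$ has type $P_t$, a fixed rounding of $P_{U_t}$ with error $O(1/n)$. Its letter frequencies are at least $p=\frac12\min_{U,x}P_U(x)$. The matrix $\hat U_t$ is the conditional type of the feedback given the input in that block.

A pair $(x^L,z^L)$ that obeys these composition rules is a *path*. Its *record* is $\rho=(\hat U_1,\dots,\hat U_K)$. There are polynomially many records, and each determines the types $P_t$, the groups $F_j$ and the number
$$\Pi_\rho=\prod_{t=1}^K|\mathsf T(P_t)|.$$
For $j\ge1$, put $Q_j=P_{\bar U_j}$, and let $\pi_j$ be the joint type of the path on the blocks of $F_j$. For $t\in F_j$ we have
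$$\|P_t-Q_j\|\le\frac\eta2,\qquad \|\pi_j-Q_j\circ\bar U_j\|\le\frac\eta2,\qquad \log|\mathsf T(P_t)|\ge n\big(H(Q_j)-\epsilon\big).\tag{3}$$

**Colors.** A path is *regular* if at most $\eta n$ of its letters lie outside $\mathcal A$. The color of a regular path consists of its input words on $F_0$ and its Lemma 5 color on each $F_j$, $j\ge1$. Let $\chi_\rho$ be the number of colors used for the record $\rho$. Lemma 3(a) and (3) give
$$\log\frac{\chi_\rho}{\Pi_\rho}\le-\sum_{j\ge1}n|F_j|(R_1-2\epsilon)\le-L(R+2\epsilon).\tag{4}$$
Two distinct regular paths with the same feedback, record and color differ on some $F_j$ with $j\ge1$. They therefore have $\Delta\ge\kappa n$.

**Plausibility.** Let $y^L$ be an output word with feedback $z^L$. A path $(x^L,z^L)$ is *plausible* for $y^L$ if
$$\sum_{j\ge1}\Big[\sum_{t\in F_j}\log|\mathsf T(P_t)|-n|F_j|\,H_j(X|Y)\Big]\ge L(R+2\epsilon),\tag{5}$$
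where $H_j$ is the empirical conditional entropy on the blocks of $F_j$.

For a given record and given joint types on the groups, the standard bound on conditional type classes shows that at most $\Pi_\rho2^{-L(R+2\epsilon)}$ paths are plausible. Summing over records and types,
$$\sum_{\text{paths plausible for }y^L}\frac1{\Pi_\rho}\le\mathrm{poly}(n)\,2^{-L(R+2\epsilon)}.\tag{6}$$

**Pairwise tests.** For separated vertices $a,a'$, choose functions $g_{a,a'}=-g_{a',a}$ on $\mathcal Y$ such that $g_{a,a'}$ has mean at least $1$ under every law in $\mathcal K_a$. They exist by strict separation of compact convex sets; if one set is empty, a constant suffices. Put $g_{a,a'}=0$ for all other pairs, and let $\bar g\ge1$ bound all these functions in absolute value.

A path $a^L$ *beats* a path $a'^L$ if $\sum_i g_{a_i,a'_i}(y_i)>0$. Two paths cannot beat each other. Choose
$$0<\gamma<c_0\min\Big\{p,\ \frac\eta8,\ \frac{\kappa}{4\bar g}\Big\},\qquad \beta=\min\Big\{\epsilon K,\ \frac{\kappa^2}{8K\bar g^2}\Big\}.$$

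### C. Random generation of the code

Put $M_0=|\mathcal X|^L$ and $M_1=\lceil2^{LR}\rceil$. A message is $m=(m_1,\dots,m_B)\in[M_1]^B$, and there are $B$ rounds. Round $k$ carries the *label* $(r_k,m_k)\in[M_0]\times[M_1]$, where $r_1=1$ and the later residuals $r_k$ are defined below.

For every label and every complete feedback history ending at a block boundary, draw an independent uniform permutation of $[n]$. In the next block, the encoder sends a fixed word of type $P_t$, rearranged by this permutation.

Fix the history $h$ at the start of a round and the feedback $z^L$ during it. Each label then has a path. The paths of different labels are independent, and a label has a given path with probability $1/\Pi_\rho$. By (6), for any $r$ and $y^L$, the expected number of $v\in[M_1]$ for which the path of $(r,v)$ is plausible is at most $2^{-L\epsilon}$.

By Lemma 2, the following properties hold with probability tending to one, simultaneously for all rounds and histories.

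**(P1)** Each path belongs to at most $3M_0M_1/\Pi_\rho$ labels. Here we use $M_0M_1/\Pi_\rho\ge M_1\ge n^2$.

**(P2)** For all $r$ and $y^L$, at most $2n^2$ values $v$ make $(r,v)$ plausible.

**(P3)** Let $\nu$ be the conditional law of $y^L$ given feedback $z^L$, for any fixed input word and state word under which $z^L$ is possible. For all such $\nu$ and all $r$,
$$\sum_{v}\min\big\{\nu\{(r,v)\text{ is plausible}\},\ 2^{-\beta n}\big\}\le2n^22^{-\beta n}.$$

For (P3), the summands are independent and lie in $[0,2^{-\beta n}]$. Their total mean is at most $2^{-L\epsilon}\le2^{-\beta n}$, and there are only $2^{O(n)}$ choices of $\nu$.

**Residuals.** To each label with a regular path, assign the triple consisting of the record, the color, and the rank of the label among those with the same path. By (P1) and (4), for each $(h,z^L)$ the number of triples is at most
$$\sum_\rho\chi_\rho\,\frac{3M_0M_1}{\Pi_\rho}\le\mathrm{poly}(n)\,M_0M_12^{-L(R+2\epsilon)}\le M_0.$$
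Number them by distinct elements of $[M_0]$, and let $r_{k+1}$ be the number of the triple of $(r_k,m_k)$. If the path is not regular, or if (P1) fails in this round, put $r_{k+1}=1$. By construction,
$$\text{distinct labels with regular paths and the same next residual have }\Delta\ge\kappa n.\tag{7}$$

Each residual depends only on permutations from earlier rounds. Lemma 6 therefore applies with $\mathcal L=\mathcal X$ and $\eta'=\eta/2$. Call its conclusion **(P4)**.

**Tags.** For each message $m$ and each complete feedback sequence $z^{BL}$, draw an independent uniform tag in $[2^nM_1]$. After the last round, the encoder sends $r_{B+1}$ and its tag using Lemma 7. This takes $c'L$ channel uses, where the integer $c'$ does not depend on $B$ or $n$.

### D. Decoding

The decoder knows the feedback, so it can compute the labels and paths of every message. It forms two lists:

- $\mathcal M_1$ contains the messages that are plausible in all rounds but at most one.
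- $\mathcal M_0$ contains the messages that are plausible and regular in every round and have the received final residual.

If exactly one member of $\mathcal M_1$ has the received tag, the decoder outputs it. Otherwise it outputs the member of $\mathcal M_0$ that beats all other members, if there is one. Two messages are compared through their paths in the last round in which their labels differ.

### E. Bounding the error probability

Fix permutations satisfying (P1)–(P4). Earlier parts of a message determine its current residual, so (P2) gives
$$|\mathcal M_1|\le BM_1(2n^2)^B$$
for every output sequence.

For a fixed message and state sequence, let $e(z^{BL})$ be the conditional probability, given the feedback, that another member of $\mathcal M_1$ has the true tag. As functions of the random tags, these quantities are independent for different $z^{BL}$, and each has mean at most $B(2n^2)^B2^{-n}$. By Lemma 2 with $\lambda=2^{-\gamma n}$, we can fix tags such that
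$$\sum_{z^{BL}:\ \mu(z^{BL})\le2^{-\gamma n}}\mu(z^{BL})\,e(z^{BL})=o(1)\tag{8}$$
uniformly over messages and state sequences.

The code is now deterministic. Fix a message and a state sequence. By Lemma 7, the final residual and the tag are received correctly with probability $1-o(1)$.

*Step 1: The true message is in the list.* Consider a round whose blocks are all exposed or all hidden. On the event described in (P4), block $t$ has joint input-output type within $\eta/2$ of $P_t\circ V_t$. The channels $V_t$ all lie in $\mathcal V_{\rm i}$ or all lie in $\mathcal V_{\rm b}$.

By convexity and (3), the joint type on $F_j$ is within $\eta$ of $Q_j\circ V$ for some $V$ in the same set. Lemma 3(b) and (3) then show that the $j$th bracket in (5) is at least $n|F_j|(R_1-\epsilon)$. Their sum is at least $L(R_1-2\epsilon)$, so the true path is plausible.

At most one round is not of this kind. Hence, with probability $1-o(1)$, the true message lies in $\mathcal M_1$, and the first decoding rule is correct whenever it applies.

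*Step 2: Random feedback.* By (8), the probability that $\mu(z^{BL})\le2^{-\gamma n}$ and another member of $\mathcal M_1$ has the true tag is $o(1)$. In this regime the first rule decodes correctly, apart from an event of vanishing probability.

*Step 3: Predictable feedback.* Suppose that $\mu(z^{BL})>2^{-\gamma n}$, so that all blocks are exposed. By (2), the true paths are regular. By Step 1, apart from an event of vanishing probability, the true message lies in $\mathcal M_0$.

Condition on $z^{BL}$. The inputs are then fixed and the outputs are independent. At a forced position, the output law lies in $\mathcal K_{x_i,z_i}$. Against any fixed path with $\Delta\ge\kappa n$ from the true path of a round, the test statistic has mean at least
$$\kappa n-2\bar g\gamma n/c_0\ge\kappa n/2.$$
By Hoeffding's inequality, the true path fails to beat it with probability at most $2^{-\beta n}$.

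Suppose that the true message fails to beat some other $m'\in\mathcal M_0$, and let $k$ be the last round in which their labels differ. Their next residuals agree, so (7) gives $\Delta\ge\kappa n$ in that round.

Since $m'$ is plausible in the earlier rounds, (P2) confines its residual $r'_k$ to a set of at most $(2n^2)^B$ values. This set is determined by the earlier outputs. Condition also on those outputs, and let $\nu$ be the law of the outputs in round $k$.

For each such residual $r$ and each $v$, consider the event that $(r,v)$ is plausible, has $\Delta\ge\kappa n$ from the true path, and is not beaten by it. Its probability is at most
$$\min\big\{\nu\{(r,v)\text{ is plausible}\},\ 2^{-\beta n}\big\}.$$
Sum over $v$ using (P3), and then over $r$ and $k$. The probability that the true message fails to beat some competitor is at most
$$B(2n^2)^{B+1}2^{-\beta n}=o(1).$$

All these bounds are uniform in the message and the state sequence. The block length is $(B+c')Kn$, and other lengths are reached by adding a bounded number of idle uses. Thus every rate below $BR/(B+c')$ is achievable. Letting $B\to\infty$ and $R\uparrow C^*$ proves $C_f\ge C^*$. ∎

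## VI. Upper Bound on the Capacity

We begin with an observation. Suppose that two distinct messages have inputs $x_i$ and $x'_i$ along the same feedback sequence $z^N$, and that
$$\mathcal K_{x_i,z_i}\cap\mathcal K_{x'_i,z_i}\ne\emptyset\qquad\text{for every }i.\tag{9}$$
Choose a law $\nu_i$ in each intersection. For either message, some mixture of state sequences produces the output law $\prod_i\nu_i$. The error of the code is therefore at least $1/2$.

*The nonseparable case.* A common element of $\mathcal K_x$ and $\mathcal K_{x'}$, conditioned on a feedback symbol $z$ of positive probability, lies in $\mathcal K_{x,z}\cap\mathcal K_{x',z}$. For any two messages we can therefore construct, one symbol at a time, a sequence $z^N$ satisfying (9). Hence $C_f=0$.

*The general bound.* Take codes with $M\ge2^{NR}$ messages and errors $\epsilon_N\to0$, and fix $U$. Let the message be uniform and draw each $Z_i$ from $U(\cdot|X_i)$. Let $P_N$ be the expected input type. Pass to a subsequence on which $P_N\to P$.

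Consider any $V\in\mathcal V_{\rm b}\cup\mathcal V_{\rm i}$ with $V^f=U$. For each message, the output law over the DMC $V$ is a mixture of the laws under fixed state sequences. For $V\in\mathcal V_{\rm b}$, use i.i.d. states. For $V\in\mathcal V_{\rm i}$, draw each state from a suitable distribution on the states that are forcing at the current input. The drawn state determines the feedback and hence the next input, so the whole sequence can be drawn in advance.

The code thus has error at most $\epsilon_N$ over $V$. Its expected input type is $P_N$, since the input law depends on $V$ only through $V^f$. Fano's inequality and the usual converse for a DMC with feedback give
$$(1-\epsilon_N)\log M\le1+\sum_{i=1}^NI(X_i;Y_i)\le1+N\,I(P_N,V).$$
The same $P$ serves for all such $V$, so $R\le J(P,U)$.

Now suppose that $U$ is supported on $\mathcal A$ and $\epsilon_N<1/2$. The random word $A^N=(X^N,Z^N)$ lies in $\mathcal A^N$. Its possible values for different feedback sequences have $\Delta\ge1$. So do its values for different messages and the same feedback, because (9) is excluded. Hence the support of $A^N$ is an independent set, and $A^N$ determines the message. Consequently,
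$$H(A^N)=\log M+N\,H(U|P_N).$$

Let $\hat\pi$ be the type of $A^N$, so that $\mathbf E\hat\pi=P_N\circ U$. An independent set with common type $\pi$ has at most $2^{NC(G,\pi)}$ words. By concavity,
$$H(A^N)\le H(\hat\pi)+N\,\mathbf E\,C(G,\hat\pi)\le O(\log N)+N\,C(G,P_N\circ U).$$
It follows that $R\le\Gamma(P,U)$. Since $U$ was arbitrary, $C_f\le C^*$. This also settles the case $C^*=0$ and completes the proof of Theorem 1. ∎

*Remark.* The theorem holds for any fixed feedback delay. The scheme reads the feedback only between blocks, where a bounded number of idle uses can be inserted and their outputs ignored.

## VII. Special Channels and Quantizers

**Corollary 8.**

*(a) If some input has no forcing state, then $C_f=C_r$. This holds in particular if $W>0$ and $f$ is not constant.*

*(b) If $f$ is injective and $(W,f)$ is separable, then*
$$C_f=\min\Big\{C_r,\ \min_{V\in\mathcal V_{\rm i}}\max_PI(P,V)\Big\}.$$

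*(c) If $f$ is constant, then*
$$C_f=\max_P\min\Big\{\min_{V\in\mathcal V_{\rm i}}I(P,V),\ C(G,P)\Big\}.$$

*Proof.* In (a), the pair is separable, $\mathcal V_{\rm i}$ is empty and $\Gamma\equiv+\infty$. The distribution attaining $C_r$ shows $C^*\ge C_r$, and the minimax theorem shows $C^*\le C_r$.

In (b), the restriction of $G$ to $\mathcal A$ is a disjoint union of cliques indexed by the output. Thus $\Gamma(P,U)=I(P,U)$ whenever it is finite, and $U$ determines $V$.

In (c), every state is forcing, so $\mathcal V_{\rm b}\subset\mathcal V_{\rm i}$, and there is only one $U$. If the pair is not separable, then $G$ is complete and both sides are zero. ∎

Part (b), with the separability condition and part (a), recovers the trichotomy of [4]. For constant $f$ and channels whose entries are all $0$ or $1$, the capacity is Shannon's zero-error capacity [7]. Evaluating (1) in general therefore requires evaluating Shannon capacities of graphs.

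**Corollary 9.** *If $G$ is perfect, in particular if $|\mathcal X|\le4$, then for every $U$ supported on $\mathcal A$,*
$$\Gamma(P,U)=\min I(X;\Omega),\tag{10}$$
*where $(X,Z)\sim P\circ U$ and the minimum is over random cliques $\Omega$ of $G$ that contain $(X,Z)$. If $(W,f)$ is separable, and either $|\mathcal X|=2$ or every cell of $f$ has at most two outputs, then*
$$C_f=\min_U\max_PJ(P,U).$$

*Proof.* For a perfect graph, $C(G,\pi)$ is the minimum of $I(A;\Omega)$ over random cliques containing $A\sim\pi$ [18], [19]. A clique of $G$ determines $Z$, so
$$I(X,Z;\Omega)=I(X;\Omega)+H(Z|X).$$
This gives (10). Each component of $G$ has at most $|\mathcal X|$ vertices, and every graph on at most four vertices is perfect.

In the last two cases, $G$ is a graph of maximum degree at most one or an interval graph, and so it is perfect. Moreover, for each clique $\Omega\subset\mathcal A$, the sets $\mathcal K_a$, $a\in\Omega$, have a common point $\nu_\Omega$. Drawing the output from $\nu_\Omega$ defines a channel $V\in\mathcal V_{\rm i}$ with $V^f=U$; rows with $P(x)=0$ may be chosen in any way consistent with $U$. Data processing gives $J\le\Gamma$. ∎

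We return to the example of the introduction.

**Proposition 10.** *For that channel,*
$$\tfrac12\log k+\tfrac12\le C_f\le\tfrac12\log k+1.$$
*Both $C_r$ and the capacity against the forcing states alone are at least $(1-1/k)\log k$. The same lower bound holds for the capacity with perfect feedback. Without feedback, the capacity is zero.*

*Proof.* Let $U$ be a fair coin at every input. It is consistent with the informed channel that erases all of $\mathcal X_2$, and with the blind channel given by the state $*$. If $P(\mathcal X_1)=\alpha$, then
$$J(P,U)\le1+\min\{\alpha,1-\alpha\}\log k.$$
This proves the upper bound.

Two inputs of $\mathcal X_1$ show that the pair is separable. Take $P$ uniform, and let $\tau$ merge $\mathcal X_2$ into one symbol. Under every informed channel, the output determines $\tau(X)$, so
$$I(P,V)\ge H(\tau(X))=1+\tfrac12\log k.$$
The graph is a disjoint union of cliques indexed by $(\tau(x),z)$, so (10) gives $\Gamma\ge H(\tau(X))$ as well. A blind channel erases with probability at most $1/2$, so it has $I(P,V)\ge\frac12\log 2k$. This proves the lower bound.

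The uniform distribution on $\mathcal X_2$ gives $C_r\ge(1-1/k)\log k$. The forcing states leave $\mathcal X_1$ noiseless. The claim for perfect feedback then follows from Corollary 8(b). Without feedback, every input can be turned into an erasure accompanied by a fair bit, so the pair is not separable. ∎

## VIII. Conclusion and Future Work

We characterized the maximal-error capacity of every finite, unconstrained AVC with feedback $z_i=f(y_i)$, for state sequences chosen without observing the feedback. The encoder can adapt to the feedback statistics $U$. It must then use one input distribution against all jamming strategies that produce those statistics. The only term in the answer that is not single-letter is the capacity of a finite graph within a type.

The theorem does not cover a jammer who observes the feedback, constraints on inputs or states, or feedback noise unknown to the decoder. These are natural next cases.

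## Appendix A: Proof of Lemma 4

Let $\mathcal U$ be the compact convex set of stochastic matrices, and let $d$ be its Euclidean diameter. Choose a continuous partition of unity $\phi_1,\dots,\phi_l$ on $\mathcal U$ whose supports have diameter at most $\delta/2$. The rule maintains $l$ bins. For bin $j$, let $E_j$ be the sum of $\hat U_t-U_t$ over the times assigned to it so far.

By Brouwer's theorem, the map
$$U\mapsto\mathrm{Proj}_{\mathcal U}\Big(U+\sum_j\phi_j(U)E_j\Big)$$
has a fixed point. Choose one as $U_t$. The defining property of the projection gives
$$\sum_j\phi_j(U_t)\,\langle E_j,U'-U_t\rangle\le0\qquad\text{for all }U'\in\mathcal U.$$
After $\hat U_t$ is revealed, there is therefore a bin $j$ with $\phi_j(U_t)>0$ and $\langle E_j,\hat U_t-U_t\rangle\le0$. Assign $t$ to such a bin. Each step increases $\sum_j\|E_j\|_2^2$ by at most $d^2$, so at the end every $\|E_j\|_2\le d\sqrt K$.

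Forecasts in the same bin are within $\delta/2$ of each other. In a bin with $K_j$ members, each forecast is thus within $\delta/2+d\sqrt K/K_j$ of $\bar U_j$. Keep as groups the nonempty bins with $K_j\ge2d\sqrt K/\delta$, and merge the others into $F_0$. For large $K$,
$$|F_0|\le2ld\sqrt K/\delta\le\delta K.\qquad∎$$

## Appendix B: Proof of Lemma 5

By compactness, it suffices to treat the types in a neighborhood of a fixed $\pi_0$. Let $\theta>0$ be small. Apply the definition and continuity of $C(G,\cdot)$ at the mixture of $\pi_0$ with weight $\theta/2$ on the uniform distribution. This gives an independent set $\mathcal I$, of some length $l$ and common type $\pi_1$, such that
$$\pi_1>(1-\theta)\pi_0\ \text{ entrywise},\qquad \log|\mathcal I|\ge l\big(C(G,\pi_1)-\theta\big).$$
Use the neighborhood $\{\pi:(1-\theta)\pi<\pi_1\}$. For a type $\pi$ of length $n$ in it, put $r=\lceil n/((1-\theta)l)\rceil$. Then $n\pi\le rl\pi_1$ entrywise, and $\|\pi-\pi_1\|\le2\theta$.

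By the Gilbert–Varshamov bound, there is $\kappa'>0$ such that, for large $r$, the set $\mathcal I^r$ contains a subset $\mathcal C$ of size at least $|\mathcal I|^r2^{-\theta r}$ whose members differ in at least $\kappa'r$ components. Distinct members of $\mathcal C$ have $\Delta\ge\kappa'r\ge\kappa'n/l$.

Let $\mathsf T$ be the type class of $\pi_1$ at length $rl$. A copy of $\mathcal C$ with randomly permuted coordinates contains a given word of $\mathsf T$ with probability $|\mathcal C|/|\mathsf T|$. Hence some $\lceil(1+\ln|\mathsf T|)\,|\mathsf T|/|\mathcal C|\rceil$ permuted copies cover $\mathsf T$. Color each word by the first copy containing it.

Finally, append to every word of $\mathsf T(\pi)$ one fixed suffix that brings it into $\mathsf T$. This does not change $\Delta$. The logarithm of the number of colors is at most
$$rl\big(H(\pi_1)-C(G,\pi_1)+2\theta\big)+O(\log n).$$
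By uniform continuity, this is at most $n(H(\pi)-C(G,\pi)+\epsilon)$ for sufficiently small $\theta$ and large $n$. ∎
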